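\documentclass[letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}

\title{Minimax Regret of Locally Hölder Global Optimization Without a Predetermined Halving Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gokcesu and Gokcesu minimize an $\alpha$-Hölder function of $n$ variables with cumulative regret $O(T^{1-\alpha/n})$ by halving boxes according to a predetermined rule. We determine how much of this guarantee survives when the rule that suits the objective is unknown. We assume that the objective is within $\rho^j$ of its minimum, where $\rho=2^{-\alpha/n}$, on the $j$-th box of some sequence of halvings. With a known rule and $\alpha<n$, the minimax regret is still of order $T^{1-\alpha/n}$. With an unknown rule, we give a formula for the minimax regret that holds, up to logarithmic factors, in every dimension and at every horizon. For $n\geq\log_2T$, its exponent is $\ln(1+\rho)/\ln(1+1/\rho)$, which is strictly larger than $1-\alpha/n$. In fixed dimension there is a threshold at $\alpha=1$. For $\alpha\leq1$, at most a power of $\log\log T$ is lost. For $1<\alpha<n$, the minimax regret has the exact order $T^{1-\alpha/n}(\log T)^{\alpha(\alpha-1)/n}$.
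\end{abstract}

\section{Introduction}

In global optimization, an unknown and possibly non-convex function is minimized through its values at sequentially chosen points. When each evaluation is a loss that has to be paid, performance is measured by the cumulative regret, the total excess of $T$ evaluations over the minimum. An algorithm must then find a good point while rarely visiting bad ones.

The classical approach of Piyavskii \cite{piyavskii} and Shubert \cite{shubert} queries the minimizer of a lower envelope. Ozaki and Liu \cite{ozaki} recently showed that its cumulative regret has the minimax order on Lipschitz functions in every dimension. Gokcesu and Gokcesu \cite{gg22,gg23} replace the envelope with a predetermined rule that halves one coordinate at a time. In \cite{gg23}, they obtain regret $O(T^{1-\alpha/n})$ for Hölder exponents $\alpha<1$ and prove that this order is optimal. The rate comes from a match between the rule and the function: each halving reduces the bound on the variation over a box by the factor $\rho=2^{-\alpha/n}$. Since the rate itself cannot be improved, we ask whether the matching rule has to be known.

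We use the standard assumption of hierarchical optimization \cite{grill,bartlett}, which constrains the function only on the cells that lead to the optimum. Those works take the partition as given and adapt to the smoothness under simple regret. Bull \cite{bull}, building on Slivkins \cite{slivkins}, learns a partition into dyadic boxes from noisy evaluations, under additional quality and grid conditions. Sunkara and Tripathy \cite{sunkara} learn partitions that exploit low-dimensional structure. For noisy cumulative regret, an unknown Hölder exponent has a polynomial price \cite{locatelli,hadiji}, which arises from a conflict between classes with different minimax rates. In our problem there is no noise, the exponent is known, and all rules have the same minimax rate.

Let $R_T^*$ be the minimax regret when the rule is unknown, with randomized algorithms allowed. We prove the following.
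\begin{itemize}
\item An explicit quantity $\Psi=\Psi(n,\rho,T)$ satisfies
\begin{align*}
\frac{\rho\,\Psi}{128L^2}\leq R_T^*\leq\frac{6L^3\ln(2en)}{\rho}\,\Psi
\end{align*}
for all $n$, $\rho$ and $T\geq2$, where $L=\lceil\log_2T\rceil$ (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item In every dimension, $\Psi\leq T^\gamma$ with
\begin{align}
\gamma=\frac{\ln(1+\rho)}{\ln(1+1/\rho)},\label{eq:gamma}
\end{align}
and this exponent is attained once $n\geq\log_2T$ (Corollary \ref{cor:gamma}). For example, where a known rule gives $\sqrt T$, the best possible exponent becomes $0.6067\ldots$. For fixed $\rho>1/2$, the exponent of \cite{gg23} survives if and only if $n=o(\log T)$ (Corollary \ref{cor:iff}).
\item In fixed dimension and for $\alpha\leq1$, which covers the range of \cite{gg23}, one near-linear time algorithm attains $T^{1-\alpha/n}$ for all rules at once, up to a power of $\log\log T$. This range cannot be enlarged. For $1<\alpha<n$, an extra factor of order $(\log T)^{\alpha(\alpha-1)/n}$ is necessary and sufficient (Theorem \ref{thm:fixed}).
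\end{itemize}

The lower bounds come from an extremal problem for pairs of dyadic boxes, analogous to the set-pair problems of Bollobás \cite{bollobas} and Tuza \cite{tuza}. We solve it up to a factor quadratic in the depth, using binary words without long runs of zeros. The general upper bound combines a random box in the spirit of Tuza's inequality, a planting argument as in \cite{achlioptas}, and the counting argument of the halving algorithm \cite{littlestone}. In fixed dimension we also use a density estimate of Solyanik \cite{solyanik}, in the iterated form of Hagelstein and Parissis \cite{hagelstein}.

Section \ref{sec:pre} states the problem and defines $\Psi$. Section \ref{sec:alg} gives the algorithm. Section \ref{sec:regret} proves the bounds that hold in all dimensions, and Section \ref{sec:fixed} sharpens them in fixed dimension.

\section{Preliminaries}\label{sec:pre}

We minimize a Borel function $f:\Omega\to\mathbb R$ on $\Omega=[0,1)^n$ with $f_*=\inf f>-\infty$. A \emph{box} is a product of $n$ dyadic intervals $[r2^{-d},(r+1)2^{-d})\subseteq[0,1)$. A box or interval $K$ has \emph{depth} $j$ if its volume is $|K|=2^{-j}$.

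A \emph{chain} of length $z$ is a sequence of boxes $\Omega=K_0\supset K_1\supset\dots\supset K_z$ in which $K_j$ has depth $j$. Each step selects a coordinate and one of two halves, so there are $(2n)^z$ such chains. A \emph{halving rule} assigns a coordinate to every box. A chain \emph{follows} the rule if each of its steps halves the assigned coordinate.

\begin{definition}\label{def:class}
Let $\alpha>0$, $a=\alpha/n$ and $\rho=2^{-a}$. The class $\F$ consists of the functions $f$ that have an infinite chain $(K_j^*)_{j\geq0}$, called a good chain, with
\begin{align*}
f(x)-f_*\leq\rho^j\qquad\text{for all }j\geq0,\ x\in K_j^*.
\end{align*}
\end{definition}

A constant in front of $\rho^j$ would only rescale the regret. If $f$ is $\alpha$-Hölder with constant $C$, as in \cite{gg23}, then $f/(C(2\sqrt n)^\alpha)\in\F$, and its good chain halves the coordinates cyclically. Other orders are needed when the smoothness depends on the coordinate or on the scale. Exponents above $1$ are meaningful because the condition is imposed only at the optimum. For instance, a smooth function with an interior minimum satisfies it with $\alpha=2$ after rescaling.

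An algorithm knows $n$, $\alpha$ and $T\geq2$, may be randomized, and observes exact values at its queries $x_1,\dots,x_T$. We write
\begin{align*}
R_T=\sum_{t=1}^T(f(x_t)-f_*),\qquad R_T^*=\inf_{\text{algorithms}}\ \sup_{f\in\F}\E R_T.
\end{align*}
The average regret used in \cite{gg23} is $R_T/T$.

We now define the quantity that determines $R_T^*$. For an integer $k\geq0$ and $0<y\leq1/2$, let
\begin{align}
Q_k(y)=1-\sum_{r=1}^ky^r=\frac{1-2y+y^{k+1}}{1-y}.\label{eq:Q}
\end{align}

\begin{definition}\label{def:psi}
For an integer $\ell\geq0$, write $\ell=k_1+\dots+k_n$ with each $k_i\in\{\lfloor\ell/n\rfloor,\lceil\ell/n\rceil\}$. With $L=\lceil\log_2T\rceil$, set
\begin{align*}
G_\ell(y)&=\prod_{i=1}^nQ_{k_i}(y)^{-1},\\
B(j,\ell)&=\inf_{0<y\leq1/2}y^{-j}G_\ell(y),\\
A_z&=\max_{0\leq j\leq z}\rho^jB(j,z-j),\\
\Psi&=\max_{0\leq z\leq L}\min\{A_z,\,T\rho^z\},
\end{align*}
where $j$ and $z$ are integers.
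\end{definition}

As the proofs will show, $A_z$ is essentially the regret paid to reach accuracy $\rho^z$, and $T\rho^z$ is the regret of settling for that accuracy. By the last expression in \eqref{eq:Q}, $Q_k(y)$ is log-convex in $k$. Hence, for any nonnegative integers $k_1',\dots,k_n'$ with sum $\ell$,
\begin{align}
\prod_{i=1}^nQ_{k_i'}(y)\geq\frac{1}{G_\ell(y)}.\label{eq:convex}
\end{align}

\section{The Algorithm}\label{sec:alg}

The algorithm keeps all chains as candidates for the good one and deletes them as evaluations arrive.

\begin{enumerate}
\item Take a final depth $Z\geq0$ as input and query an arbitrary point. Then run Steps \ref{st:init}--\ref{st:del} for the stages $z=1,\dots,Z$.
\item Let $b$ be the smallest value observed so far. It stays fixed during the stage. Let $W$ be the set of all chains of length $z$.\label{st:init}
\item Query a point $x$ in the last box of some chain in $W$, chosen as in Definition \ref{def:select}.\label{st:query}
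\item Compute the \emph{level} of $x$. This is the least $j\in\{1,\dots,z-1\}$ with $f(x)>b+\rho^j$, or $z$ if there is no such $j$.
\item If the level is $j$, delete from $W$ every chain with $x\in K_j$. Return to Step \ref{st:query} unless the stage is over.\label{st:del}
\item After stage $Z$, repeat the best point found. Stop as soon as $T$ queries have been made, even within a stage.
\end{enumerate}

\begin{definition}\label{def:select}
We consider two ways of selecting the queries of stage $z$.
\begin{itemize}
\item Balanced selection. Let $p_j(x)$ be the fraction of the chains in $W$ with $x\in K_j$. Query a point such that
\begin{align}
p_j(x)\geq\frac{1}{(z+1)B(j,z-j)},\quad 1\leq j\leq z.\label{eq:balanced}
\end{align}
The stage is over when $W$ is empty.
\item Random selection. Draw $2^z$ independent uniform candidates from $\Omega$ and examine them in order. Query a candidate if it lies in the last box of a chain currently in $W$, and skip it otherwise. The stage is over when the list is exhausted.
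\end{itemize}
\end{definition}

\begin{remark}
Balanced selection is deterministic, but we have no efficient implementation of it. Random selection is efficient for fixed $n$. After a query of level $j$, it suffices to mark the boxes of depth $j$ that contain it. A candidate is then tested by searching for an unmarked chain among the at most $(z+1)^n$ boxes of depth at most $z$ that contain it. For $Z\leq L$, the total work is $T(\log T)^{O(n)}$.
\end{remark}

Condition \eqref{eq:balanced} guarantees that many chains are deleted whatever the level turns out to be. The main step of the upper bound is that one point meets it for all levels simultaneously.

\begin{lemma}\label{lem:point}
For every nonempty set $W$ of chains of length $z$, some $x\in\Omega$ satisfies \eqref{eq:balanced}.
\begin{proof}
Draw a chain $\mathbf K=(K_0,\dots,K_z)$ uniformly from $W$, and then a point $X$ uniformly from $K_z$. We show that, for every $j$ and $\epsilon>0$,
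\begin{align}
\Pp(p_j(X)<\epsilon)\leq\epsilon B(j,z-j).\label{eq:weak}
\end{align}
By a union bound, $X$ then violates \eqref{eq:balanced} with probability at most $z/(z+1)<1$.

Fix $j$ and $0<y<1/2$. Let $S$ be a random box with independent sides, where a side equals any given dyadic interval of depth $d$ with probability $(1-2y)y^d$. These probabilities sum to one. Say that a box \emph{fits} a chain if it is contained in $K_j$ and intersects $K_z$. This is a separate condition on each side.

Consider a coordinate in which $K_j$ and $K_z$ have sides $I\supseteq I'$ of depths $u$ and $u+k$. The admissible sides are one interval containing $I'$ at each of the depths $u,\dots,u+k-1$, and all dyadic subintervals of $I'$. Their total probability is
\begin{align*}
(1-2y)\sum_{d=u}^{u+k-1}y^d+y^{u+k}=y^uQ_k(y).
\end{align*}
Over the coordinates, the values $u$ sum to $j$ and the values $k$ sum to $z-j$. By \eqref{eq:convex}, $S$ fits any given chain with probability at least $q=y^j/G_{z-j}(y)$.

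We now generate $X$ in another way. Given $\mathbf K$, draw $S'$ from the law of $S$ conditioned to fit $\mathbf K$, and draw $X$ uniformly from $S'\cap K_z$. The sides of $S'$ are conditionally independent. Given its depth, each side either contains $I'$ or is a uniformly chosen subinterval of $I'$. Thus $X$ is again uniform in $K_z$, whatever $j$ and $y$ are.

For a box $s$, let $g(s)$ be the fraction of the chains in $W$ that it fits. Since $X\in S'$, we have $p_j(X)\geq g(S')$. Averaging over $\mathbf K$ gives
\begin{align*}
\Pp(S'=s)\leq\Pp(S=s)\,g(s)/q.
\end{align*}
Summing over the boxes with $g(s)<\epsilon$ yields $\Pp(p_j(X)<\epsilon)\leq\epsilon/q$. Taking the infimum over $y$, with $y=1/2$ included by continuity, proves \eqref{eq:weak}.
\end{proof}
\end{lemma}

\section{Regret analysis}\label{sec:regret}

Every query has nonnegative regret, so in the upper bounds we may let all stages run to completion. Let $\Delta_z$ be the smallest value observed by the end of stage $z$, minus $f_*$. In particular, $\Delta_0\leq1$. We first examine a single query.

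\begin{lemma}\label{lem:single}
Let $f\in\F$. In stage $z$, a query of level $j$ has regret at most $\Delta_{z-1}+\rho^{j-1}$. The chain $(K_0^*,\dots,K_z^*)$ can be deleted only by a query in $K_z^*$, and any such query ensures $\Delta_z\leq\rho^z$.
\begin{proof}
For $j\geq2$, the definition of the level gives $f(x)\leq b+\rho^{j-1}$. For $j=1$, the same holds because $f\leq f_*+1$. Since $b=f_*+\Delta_{z-1}$, the first claim follows.

If $x\in K_j^*$ with $j<z$, then $f(x)\leq f_*+\rho^j\leq b+\rho^j$, so $x$ does not have level $j$. Hence a query that deletes the good chain has level $z$ and lies in $K_z^*$. The last claim is Definition \ref{def:class}.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $Z\leq L$ be the largest integer such that $A_z\leq T\rho^z$ for all $0\leq z\leq Z$. With balanced selection, every $f\in\F$ satisfies
\begin{align*}
R_T\leq6\rho^{-1}L^3\ln(2en)\,\Psi.
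\end{align*}
\begin{proof}
The depth $Z$ exists because $A_0=1$, which also shows that $\Psi\geq1$. Every stage deletes the good chain, so $\Delta_z\leq\rho^z$ for all $z\leq Z$. By Lemma \ref{lem:single}, a query of level $j$ in stage $z$ has regret at most $2\rho^{j-1}$. By \eqref{eq:balanced}, it deletes at least a fraction $\rho^j/((z+1)A_z)$ of $W$.

The set $W$ starts with $(2n)^z$ chains and is nonempty before the last query of the stage. Since $1-p\leq e^{-p}$, the deleted fractions sum to at most $z\ln(2n)+1\leq z\ln(2en)$. Therefore,
\begin{align*}
R_T\leq1+\frac{2\ln(2en)}{\rho}\sum_{z=1}^Zz(z+1)A_z+T\rho^Z.
\end{align*}
For $z\leq Z$, we have $A_z=\min\{A_z,T\rho^z\}\leq\Psi$. If $Z<L$, then $A_{Z+1}>T\rho^{Z+1}$, so $T\rho^Z\leq\Psi/\rho$. If $Z=L$, then $B(L,0)=2^L\geq T$ gives $A_L\geq T\rho^L$, so $T\rho^Z\leq\Psi$. The bound follows from $\sum_{z\leq L}z(z+1)\leq2L^3$.
\end{proof}
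\end{theorem}

For the lower bound, we look for many possible locations of the optimum that can be checked only one at a time, each at a high cost.

\begin{definition}\label{def:system}
A $(j,\ell)$-system of size $m$ is a family of pairs of boxes $D_i\subseteq K_i$, $1\leq i\leq m$, such that each $K_i$ has depth $j$, each $D_i$ has depth $j+\ell$, and
\begin{align*}
K_i\cap D_{i'}=\emptyset\qquad\text{whenever }i\neq i'.
\end{align*}
\end{definition}

The boxes $D_i$ are disjoint, while the boxes $K_i$ may overlap heavily.

\begin{lemma}\label{lem:reduce}
If a $(j,\ell)$-system of size $m$ exists, then
\begin{align*}
R_T^*\geq\frac{\rho}{4}\min\{m\rho^j,\,T\rho^{j+\ell}\}.
\end{align*}
\begin{proof}
Let $f_0$ equal $\rho^j$ on $\bigcup_iD_i$ and $\rho^{j+\ell}$ elsewhere. Let $f_i$ equal $0$ on $D_i$ and $f_0$ elsewhere. Then $f_i\leq\rho^j$ on $\Omega$, $f_i\leq\rho^{j+\ell}$ on $K_i$, and $f_i=0$ on $D_i$. Any infinite chain through $K_i$ and $D_i$ is therefore good, and $f_i\in\F$.

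Fix the internal randomness of an algorithm and run it on $f_0$. Rank the boxes $D_i$ by the time of their first visit, placing the unvisited ones last. The queries made on $f_i$ agree with this run until $D_i$ is visited. If $D_i$ is visited and has rank $r$, the regret on $f_i$ is at least $(r-1)\rho^j$. If it is not visited, the regret is at least $T\rho^{j+\ell}$.

In both cases, the regret is at least $(r-1)/m$ times the minimum in the statement. Averaging over $i$ and over the randomness gives
\begin{align*}
R_T^*\geq\frac{m-1}{2m}\min\{m\rho^j,\,T\rho^{j+\ell}\},
\end{align*}
which suffices for $m\geq2$. The two halves of $\Omega$ form a $(1,0)$-system, so $R_T^*\geq\rho/2$. This covers $m=1$.
\end{proof}
\end{lemma}

\begin{remark}[Known rule]\label{rem:known}
Suppose that $a<1$ and that the good chain follows a known rule. Then the minimax regret has order $T^{1-a}$, as in \cite{gg23}, with constants that depend only on $a$.

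For the upper bound, take $Z=L$, start each stage with only the chains that follow the rule, and query centers of their last boxes until $W$ is empty. Level $j$ occurs at most $2^j$ times per stage, since each occurrence eliminates a box of depth $j$. Hence
\begin{align*}
R_T\leq1+\frac2\rho\sum_{z=1}^L\sum_{j=1}^z(2\rho)^j+T\rho^L=O(T^{1-a}).
\end{align*}
For the lower bound, apply the proof of Lemma \ref{lem:reduce} to the $(L,0)$-system formed by the $2^L$ boxes of depth $L$ that the rule generates. In particular, $R_T^*\geq\rho^2T^{1-a}/4$.
\end{remark}

We next construct large systems. The polynomials $Q_k$, which arose as probabilities in Lemma \ref{lem:point}, now appear in a generating function.

\begin{lemma}\label{lem:words}
Let $m(j,\ell)$ be the coefficient of $y^j$ in the power series of $G_\ell(y)$. There is a $(j,\ell)$-system of size $m(j,\ell)$. More generally, there is one of size $2^{j-u}m(u,\ell)$ for every $0\leq u\leq j$.
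\begin{proof}
For a binary word $w$, let $[w]$ be the dyadic interval of the numbers whose binary expansion begins with $w$. Let $\W_k$ be the set of all concatenations of the blocks $1,01,\dots,0^{k-1}1$, including the empty word. Thus $\W_0$ contains only the empty word. The decomposition into blocks is unique, so the generating function of $\W_k$ by length is $1/Q_k(y)$.

Suppose that $w,w'\in\W_k$ and that $[w]$ meets $[w'0^k]$. We claim that $w$ is a prefix of $w'$. This is trivial for $k=0$. For $k\geq1$, one of $w$ and $w'0^k$ is a prefix of the other. Since $w$ has no run of $k$ zeros, $w$ is a prefix of $w'0^k$. Since $w$ is empty or ends in $1$, the claim follows.

Take $k_1,\dots,k_n$ from Definition \ref{def:psi}. To each tuple of words $w_i\in\W_{k_i}$ with total length $j$, assign the pair
\begin{align*}
K=\prod_{i=1}^n[w_i],\qquad D=\prod_{i=1}^n[w_i0^{k_i}].
\end{align*}
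There are $m(j,\ell)$ tuples. If $K$ meets the box $D'$ of a tuple $(w_i')$, then each $w_i$ is a prefix of $w_i'$. The total lengths are equal, so the tuples coincide. Hence the pairs form a $(j,\ell)$-system.

Finally, placing a rescaled copy of a $(u,\ell)$-system in each half of $\Omega$ gives a $(u+1,\ell)$-system of twice the size.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:size}
For all $j,\ell\geq0$, the largest size $M$ of a $(j,\ell)$-system satisfies
\begin{align*}
\frac{B(j,\ell)}{8(j+1)^2}\leq M\leq B(j,\ell).
\end{align*}
\begin{proof}
For the upper bound, take the random box $S$ from the proof of Lemma \ref{lem:point}. The events $\{S\subseteq K_i,\ S\cap D_i\neq\emptyset\}$ are disjoint, and each has probability at least $y^j/G_\ell(y)$.

For the lower bound, we may assume $j\geq1$, because $B(0,\ell)=1$. For $0<y\leq1/2$, let $J$ be a random integer with
\begin{align*}
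P_u=\Pp(J=u)=m(u,\ell)\,y^u/G_\ell(y).
\end{align*}
The series of $G_\ell$ has radius of convergence greater than $1/2$. The mean $\mu(y)=yG_\ell'(y)/G_\ell(y)$ is therefore continuous, and it tends to $0$ with $y$.

If $\mu(1/2)\leq j$, take $y=1/2$. Markov's inequality gives $\Pp(J\leq j)\geq1/(j+1)$, so $P_u\geq(j+1)^{-2}$ for some $u\leq j$. By Lemma \ref{lem:words},
\begin{align*}
M\geq2^{j-u}m(u,\ell)=2^jG_\ell(1/2)P_u\geq\frac{B(j,\ell)}{(j+1)^2}.
\end{align*}

Otherwise, choose $y$ with $\mu(y)=j$. Then $M\geq m(j,\ell)\geq B(j,\ell)P_j$, and it remains to bound $P_j$ from below. Define $c_{k,r}$ by the power series identity
\begin{align*}
-yQ_k'(y)/Q_k(y)=\sum_{r\geq1}c_{k,r}y^r.
\end{align*}
We claim that
\begin{align}
c_{k,r+s}\leq4c_{k,r}c_{k,s}\qquad(r,s\geq1).\label{eq:submult}
\end{align}
All terms vanish for $k=0$. For $k\geq1$, let $F_r$ count the words of length $r$ in $\W_k$, and let $N_r$ count all binary words of length $r$ without a run of $k$ zeros. For $r\geq1$,
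\begin{align*}
c_{k,r}=\sum_{s=1}^{\min(k,r)}sF_{r-s}\geq F_r=N_{r-1}\geq N_r/2.
\end{align*}
The sum counts the words $0^p1w0^{p'}$ of length $r$ with $w\in\W_k$ and $p+p'+1\leq k$. These words are distinct and have no run of $k$ zeros, so $c_{k,r}\leq N_r$. Now \eqref{eq:submult} follows from $N_{r+s}\leq N_rN_s$.

Put $v_r=y^r\sum_ic_{k_i,r}$. Then $\sum_rv_r=\mu(y)=j$, and \eqref{eq:submult} gives $v_{r+s}\leq4v_rv_s$. Hence
\begin{align}
\sum_{s\geq r}v_s\leq(1+4j)v_r.\label{eq:tail}
\end{align}
Comparing coefficients in $yG_\ell'=\mu G_\ell$ gives
\begin{align}
uP_u=\sum_{r=1}^uv_rP_{u-r}.\label{eq:rec}
\end{align}
Sum \eqref{eq:rec} over $u<j$ and subtract the result from $j\sum_{u<j}P_u$. Using \eqref{eq:tail}, and then \eqref{eq:rec} at $u=j$, we obtain
\begin{align*}
\sum_{u<j}(j-u)P_u&=\sum_{u<j}P_u\sum_{r\geq j-u}v_r\\
&\leq(1+4j)\sum_{u<j}P_uv_{j-u}=(1+4j)jP_j.
\end{align*}
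Since $\E J=j$, the left side equals $\frac12\E|J-j|\geq\frac12(1-P_j)$. Thus $P_j\geq1/(8j^2+2j+1)\geq1/(8(j+1)^2)$.
\end{proof}
\end{lemma}

It follows that Theorem \ref{thm:upper} is optimal up to logarithmic factors and a factor $\rho^{-2}$, which is at most $4$ when $\alpha\leq n$.

\begin{theorem}\label{thm:lower}
For all $n\geq1$, $\alpha>0$ and $T\geq2$,
\begin{align*}
R_T^*\geq\frac{\rho\,\Psi}{128L^2}.
\end{align*}
\begin{proof}
Choose $j\leq z\leq L$ with $\Psi=\min\{\rho^jB(j,z-j),T\rho^z\}$. Since $j+1\leq2L$, Lemma \ref{lem:size} provides a $(j,z-j)$-system of size at least $B(j,z-j)/(32L^2)$. Apply Lemma \ref{lem:reduce} to this system.
\end{proof}
\end{theorem}

We now evaluate $\Psi$ when $\rho$ is fixed and $n$ may grow, so that $\alpha=an$ grows with it. In this regime, each well-chosen halving gains a fixed factor, but there are many coordinates to choose from.

\begin{corollary}\label{cor:gamma}
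With $\gamma$ from \eqref{eq:gamma}, we have $\Psi\leq T^\gamma$ for every $n$, and $\Psi\geq T^\gamma/(4L)$ for $n\geq\log_2T$. Hence, for fixed $\rho$ and $\log_2T\leq n\leq\exp(T^{o(1)})$,
\begin{align*}
R_T^*=T^{\gamma+o(1)}.
\end{align*}
\begin{proof}
Since $Q_0=1$ and $Q_1=1-y$, log-convexity gives $Q_k(y)\geq(1-y)^k$. Taking $y=\rho/(1+\rho)$ shows that $A_z\leq(1+\rho)^z$. By the definition of $\gamma$, we have $(1+\rho)^{1-\gamma}\rho^\gamma=1$. Therefore
\begin{align*}
\min\{A_z,T\rho^z\}\leq A_z^{1-\gamma}(T\rho^z)^\gamma\leq T^\gamma.
\end{align*}

For $\ell\leq n$, we have $G_\ell(y)=(1-y)^{-\ell}$. Since $\binom zjy^j(1-y)^{z-j}\leq1$, it follows that $B(j,z-j)\geq\binom zj$ for $z\leq n$. By the binomial theorem,
\begin{align}
A_z\geq\frac{(1+\rho)^z}{z+1}\qquad(z\leq n).\label{eq:binom}
\end{align}
Take $z=\lfloor\ln T/\ln(1+1/\rho)\rfloor\leq\log_2T$. Then $T\rho^z\geq(1+\rho)^z\geq T^\gamma/2$, which gives the lower bound on $\Psi$. The last claim follows from Theorems \ref{thm:upper} and \ref{thm:lower}.
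\end{proof}
\end{corollary}

\begin{remark}
Since $\gamma=1-a/\log_2(1+2^a)$, we have
\begin{align*}
1-a<\gamma<\frac{1}{1+a}.
\end{align*}
For $a<1$, the left side is the exponent with a known rule. The right side is the exponent of uniform random search followed by repetition of the best point. So the box structure remains useful in arbitrarily high dimension, but it cannot replace knowledge of the rule.
\end{remark}

\begin{corollary}\label{cor:iff}
Fix $a\in(0,1)$ and let $n=n(T)$. Then $R_T^*=T^{1-a+o(1)}$ if and only if $n=o(\log T)$.
\begin{proof}
Let $n=o(\log T)$. Fix $\delta\in(0,1)$ and take $y=(1-\delta)/2$. By \eqref{eq:Q},
\begin{align*}
Q_k(y)\geq\max\{2^{-k},\delta\}\geq2^{-(1-a)k}\delta^a.
\end{align*}
Hence $A_z\leq2^{(1-a)z}(1-\delta)^{-z}\delta^{-an}$, and
\begin{align*}
\Psi\leq(2T)^{1-a}(1-\delta)^{-L}\delta^{-an}.
\end{align*}
Since $\delta$ is arbitrary, Theorem \ref{thm:upper} and Remark \ref{rem:known} give $R_T^*=T^{1-a+o(1)}$.

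Conversely, suppose that $n\geq\kappa L$ for infinitely many $T$, where $0<\kappa\leq1/2$. Put $h=\lfloor\kappa L\rfloor$, $\sigma=(1+\rho)/(2\rho)\in(1,3/2)$ and $z=\lceil\log_2(T/\sigma^h)\rceil$. For large $T$, we have $h\leq z\leq L$. The definition of $B$ gives $B(j+1,\ell)\geq2B(j,\ell)$, so $A_{u+1}\geq2\rho A_u$ for all $u$. Starting from \eqref{eq:binom} at depth $h$, we get
\begin{align*}
A_z\geq\frac{(2\rho)^z\sigma^h}{L+1}\geq\frac{T\rho^z}{L+1}.
\end{align*}
Thus $\Psi\geq\rho T^{1-a}\sigma^{ah}/(L+1)$. The factor $\sigma^{ah}$ grows as a positive power of $T$, and Theorem \ref{thm:lower} completes the proof.
\end{proof}
\end{corollary}

\section{Regret analysis in fixed dimension}\label{sec:fixed}

For fixed $n$, the price of the unknown rule is at most a power of $\log T$, and identifying it requires a finer argument. In this section $n\geq2$ and $0<\alpha<n$ are fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $n$ and $\alpha$.

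The next lemma is the dyadic form of the estimate in \cite{solyanik,hagelstein}. We include its short proof, which follows the iteration in \cite{hagelstein}.

\begin{lemma}\label{lem:density}
Let $E\subseteq\Omega$ be Borel and $\eta>0$. The points of $E$ that lie in some box $K$ with $|E\cap K|\leq\eta|K|$ form a set of volume at most $n\eta^{1/n}$.
\begin{proof}
Put $\tau=\eta^{1/n}$ and $E^0=E$. Obtain $E^i$ from $E^{i-1}$ by removing every dyadic segment parallel to axis $i$ on which $E^{i-1}$ has linear density at most $\tau$. On each line, the maximal such segments are disjoint. Hence $|E^{i-1}\setminus E^i|\leq\tau$, and $|E\setminus E^n|\leq n\tau$.

Let $x\in E^i$ with $i\geq1$, and let $K$ be a box containing $x$. By induction on $i$ and Fubini's theorem, $E$ has density greater than $\tau^i$ in the slice of $K$ through $x$ along the first $i$ coordinates. In particular, every box that meets $E^n$ satisfies $|E\cap K|>\eta|K|$.
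\end{proof}
\end{lemma}

\begin{lemma}\label{lem:count}
With random selection, let $M_j$ be the number of queries of level $j$ in stage $z$. Put $\ell=z-j$ and $\ell_0=n\log_2(z+1)$. Then
\begin{align}
2^{-z}M_j&\leq\min\{1,\,2^{-\ell}(z+1)^{n-1}\}.\label{eq:count1}
\end{align}
If $\ell\leq\ell_0$, we also have
\begin{align}
2^{-z}\E M_j&\leq(2n+1)\big((1+\ell_0-\ell)2^{-\ell}\big)^{1/n}.\label{eq:count2}
\end{align}
\begin{proof}
Call a box of depth $j$ \emph{live} while some chain of $W$ passes through it. Every query lies in a live box, and after a query of level $j$ no box of depth $j$ containing it is live. The number of boxes of depth $j$ is
\begin{align*}
\beta=2^j\binom{j+n-1}{n-1}\leq2^j(z+1)^{n-1}.
\end{align*}
Since there are only $2^z$ candidates, this proves \eqref{eq:count1}.

Condition on the earlier stages. This fixes $b$, and therefore the level of every point. Let $X_s$ be the $s$-th candidate. Let $E_s$ be the set of points of level $j$ that lie in the last box of a chain of $W$ just before $X_s$ is examined. The sets $E_s$ decrease, each is determined by the earlier candidates, and $M_j=\#\{s:X_s\in E_s\}$.

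Fix $\lambda\geq1$. Call a box $K$ of depth $j$ \emph{heavy} at time $s$ if it is live and $|E_s\cap K|>\lambda/s$. A point of $E_s$ that is in no heavy box lies in a live box where $E_s$ has density at most $\lambda2^j/s$. By Lemma \ref{lem:density}, the expected number of candidates of this kind is at most
\begin{align*}
\sum_{s=1}^{2^z}n(\lambda2^j/s)^{1/n}\leq2n\,2^z(\lambda2^{-\ell})^{1/n}.
\end{align*}

Every other query of level $j$ lies in a heavy box, which then ceases to be live. The number of these queries is therefore at most the number of boxes that are ever heavy. Fix $K$ and put $\pi_s=|E_s\cap K|$. Since $(1-\pi)e^\pi\leq1$, the process
\begin{align*}
Y_s=\exp\Big(\sum_{r<s}\pi_r\Big)\mathbf 1\{X_r\notin E_r\cap K\text{ for all }r<s\}
\end{align*}
is a nonnegative supermartingale with $Y_1=1$. If $K$ is heavy at time $s$, the indicator equals $1$ and $\sum_{r<s}\pi_r\geq(s-1)\pi_s>\lambda-1$. By the maximal inequality, $K$ is ever heavy with probability at most $e^{1-\lambda}$. Hence
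\begin{align*}
2^{-z}\E M_j\leq2n(\lambda2^{-\ell})^{1/n}+2^{-z}\beta e^{1-\lambda}.
\end{align*}
Finally, $2^{-z}\beta\leq2^{-\ell/n}2^{(\ell_0-\ell)(1-1/n)}$. The choice $\lambda=1+\ell_0-\ell$ makes the last term at most $2^{-\ell/n}$, which proves \eqref{eq:count2}.
\end{proof}
\end{lemma}

A query of level $z-\ell$ may cost $2^{\alpha\ell/n}$ times the target accuracy, while \eqref{eq:count2} bounds the frequency of such queries by roughly $2^{-\ell/n}$. These two rates balance at $\alpha=1$.

\begin{theorem}\label{thm:fixed}
For $1<\alpha<n$ and large $T$,
\begin{align*}
R_T^*\asymp T^{1-\alpha/n}(\log T)^{\alpha(\alpha-1)/n}.
\end{align*}
For $0<\alpha\leq1$ and large $T$,
\begin{align*}
T^{1-\alpha/n}\lesssim R_T^*\lesssim T^{1-\alpha/n}(\log\log T)^c,
\end{align*}
where $c=\alpha^2/n^2$ if $\alpha<1$ and $c=(n+1)/n^2$ if $\alpha=1$. Random selection attains the upper bounds.
\begin{proof}
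We begin with the upper bounds. Define
\begin{align*}
\Phi(z)=\begin{cases}
(z+1)^{\alpha-1},&\alpha>1,\\
(\log_2(z+2))^{1+1/n},&\alpha=1,\\
(\log_2(z+2))^{a},&\alpha<1.
\end{cases}
\end{align*}
We claim that, in stage $z$,
\begin{align}
\sum_{j=1}^z\rho^j\E M_j\lesssim(2\rho)^z\Phi(z).\label{eq:stage}
\end{align}
After division by $(2\rho)^z$, the left side is $\sum_\ell2^{a\ell}2^{-z}\E M_{z-\ell}$. By \eqref{eq:count1} and $a<1$, the terms with $\ell>\ell_0$ contribute at most a constant times
\begin{align*}
2^{-(1-a)\ell_0}(z+1)^{n-1}=(z+1)^{\alpha-1}\leq\Phi(z).
\end{align*}
By \eqref{eq:count2}, a term with $\ell\leq\ell_0$ is at most a constant times
\begin{align}
2^{(\alpha-1)\ell/n}(1+\ell_0-\ell)^{1/n}.\label{eq:term}
\end{align}
If $\alpha>1$, these terms sum to $O(2^{(\alpha-1)\ell_0/n})=O(\Phi(z))$. If $\alpha=1$, they sum to $O((1+\ell_0)^{1+1/n})$. If $\alpha<1$, we use $M_j\leq2^z$ when $2^\ell\leq1+\ell_0$ and \eqref{eq:term} otherwise. Both parts are bounded by geometric sums of order $(1+\ell_0)^a$. This proves \eqref{eq:stage}.

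If some candidate of stage $z$ lies in $K_z^*$, then the first such candidate is queried, by Lemma \ref{lem:single}. Independently of the past, no candidate lies there with probability $(1-2^{-z})^{2^z}\leq1/e$. Hence $\E\Delta_z\leq\rho^z+\E\Delta_{z-1}/e$. Since $\rho>1/2$, induction gives $\E\Delta_z\leq4\rho^z$.

By Lemma \ref{lem:single} and \eqref{eq:stage}, stage $z$ has expected regret $O((2\rho)^z\Phi(z))$. Since $2\rho>1$, for $Z\leq L$ we obtain
\begin{align*}
\E R_T\lesssim\rho^Z\big(2^Z\Phi(L)+T\big).
\end{align*}
The choice $Z=\lfloor\log_2(T/\Phi(L))\rfloor$ gives $\E R_T\lesssim T^{1-a}\Phi(L)^a$, which is the stated bound in all three cases.

The lower bound for $\alpha\leq1$ is in Remark \ref{rem:known}. For $\alpha>1$, put
\begin{align*}
j=\lfloor\log_2(T/L^{n-1+\alpha})\rfloor,\qquad k=\lceil\log_2(2j)\rceil,
\end{align*}
so that $j\asymp L$ for large $T$. For $1\leq r\leq j$, a uniform word of length $r-1$ contains a run of $k$ zeros with probability at most $j2^{-k}\leq1/2$. Appending a $1$ to a word without such a run gives a word of $\W_k$. Thus $\W_k$ has at least $2^{r-2}$ words of each length $0\leq r\leq j$, and
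\begin{align*}
m(j,nk)\geq\binom{j+n-1}{n-1}2^{j-2n}\gtrsim TL^{-\alpha}.
\end{align*}
We also have $T\rho^{nk}=T2^{-\alpha k}\gtrsim TL^{-\alpha}$. Lemmas \ref{lem:reduce} and \ref{lem:words} now give
\begin{align*}
R_T^*\gtrsim\rho^jTL^{-\alpha}\geq T^{1-a}L^{a(n-1+\alpha)-\alpha}.
\end{align*}
Since $an=\alpha$, the exponent of $L$ is $a(\alpha-1)$, as required.
\end{proof}
\end{theorem}

\begin{remark}
Two questions remain open. We do not know whether any power of $\log\log T$ is necessary for $\alpha\leq1$. Also, our hard functions are piecewise constant and use the fact that Definition \ref{def:class} constrains only one chain. We do not know whether the same prices apply when the oscillation of $f$ is at most $\rho^j$ on every box of depth $j$ generated by the unknown rule.
\end{remark}

\end{document}
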